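# Positive and Negative Mediation Effects in Image Mediation Analysis: Minimax Rates under Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image mediation analysis the natural indirect effect is the integral of a spatial map, and locations of opposite sign can cancel. The integrals of the positive and negative parts of the map are therefore reported as well. We determine how accurately these two numbers can be estimated in the model of Xu, Johnson, Heitzeg and Kang, where the coefficients are soft-thresholded smooth functions. For latent smoothness $\rho\ge1$, dimension $d\le4$ and thresholds at least $\nu$, the minimax rate is exactly $\{n\nu^{d/\rho}\log(e/\nu)\}^{-1/2}$ whenever $(\log n/n)^{\rho/(2\rho+d)}\le\nu\le1$. For smaller $\nu$ it is $n^{-\rho/(2\rho+d)}$ up to logarithmic factors. Any fixed positive threshold thus restores the parametric rate, with no minimum signal condition. One estimator attains these rates without knowing the thresholds or the covariance of the individual effects. Lower confidence bounds can adapt to the threshold while remaining valid in its absence, and upper confidence bounds cannot.

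*Keywords:* Inconsistent mediation; Nonsmooth functional; Soft thresholding; Adaptive estimation.

## 1 Introduction

An exposure can raise an outcome through some mediators and lower it through others (MacKinnon et al., 2000). When the mediator is a brain image, the two kinds of pathway may occupy different parts of the brain. A small natural indirect effect (NIE) can then hide substantial mediation in both directions.

Our question comes from the Bayesian Image Mediation Analysis (BIMA) of Xu et al. (2023). There the exposure acts on the image through a function $\alpha$, the image acts on the outcome through a function $\beta$, and the NIE is $\int\alpha\beta$. Both functions receive the soft-thresholded Gaussian process prior of Kang et al. (2018). In the application to parental education and cognition, Table 3 of Xu et al. splits an estimated NIE of $0.0885$ into a positive part $0.1057$ and a negative part $-0.0172$, and gives the same split for individual regions. Their consistency theorem for $\alpha\beta$ provides no rate for these parts. Can the parts be estimated as accurately as their sum?

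There are three obstacles. The parts are not differentiable in $(\alpha,\beta)$ where a coefficient vanishes, which for sparse coefficients is most of the image. A coefficient may also be nonzero but arbitrarily small, so its sign cannot be recovered. Finally, thresholding creates kinks, so the coefficients are in general only Lipschitz, however smooth the latent functions are.

Work on functional and high-dimensional mediation, from Lindquist (2012) to Lahiry et al. (2026), treats the NIE and the effects along individual pathways. The results closest to ours concern the $L_1$ norm of a signal in white noise. For Hölder smoothness $\rho$ and $d=1$, Lepski et al. (1999) obtained the upper bound $(n\log n)^{-\rho/(2\rho+1)}$ and showed that it is optimal up to logarithms. Han et al. (2020) proved it exactly optimal over Besov balls with finite integrability index. Cai and Low (2011) solved the corresponding problem for normal means, and Collier et al. (2020) treated sparse means. In the two function estimation results, the norm is only logarithmically easier to estimate than the whole signal. Parametric rates for related nonsmooth functionals have been obtained under margin conditions, which limit how often the signal is small but nonzero (Luedtke and van der Laan, 2016).

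We show that a soft threshold gives the parametric rate without a margin condition, and we find the exact dependence on its size. To our knowledge this dependence has not been studied, even for one function in white noise. The main new tool is a sign selection lemma. On a cube of side $\nu^{1/\rho}$, a bounded number of local averages determines the sign of a thresholded function, up to a weighted error that is linear in the error of those averages. We also reduce the mediation model, with unknown image covariance, to a pair of white noise experiments.

Section 2 defines the model and the signed effects, and Section 3 states the results. Section 4 constructs the estimators, and Section 5 concludes. Proofs are in the Appendix.

## 2 Signed Mediation Effects

### 2.1 General Notation

Let $\mathcal S=[0,1]^d$, and let $\|\cdot\|_p$ be the $L_p(\mathcal S)$ norm. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. Put $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The soft-thresholding map is $T_\nu(x)=\operatorname{sgn}(x)(|x|-\nu)_+$. A function $f$ is identified with the linear functional $w\mapsto\int wf$.

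### 2.2 Structural Equation Models

We use the continuous form of the BIMA model (Xu et al., 2023, Section 2.4). For $i=1,\dots,n$ we observe an exposure $X_i$, confounders $\mathbf C_i\in\mathbb R^q$, an image $\mathcal M_i$ and an outcome $Y_i$, where

$$\mathcal M_i(ds)=\{\alpha(s)X_i+\zeta(s)^\top\mathbf C_i+\eta_i(s)\}\,ds+dW_i(s),\tag{1}$$

$$Y_i=\int_{\mathcal S}\beta(s)\,\mathcal M_i(ds)+\gamma X_i+\xi^\top\mathbf C_i+\epsilon_i.\tag{2}$$

The white noises $W_i$, the individual effects $\eta_i$ and the errors $\epsilon_i\sim N(0,\sigma_Y^2)$ are all independent. The white noise level is set to one, since a single image determines it.

### 2.3 Positive and Negative Parts of the Indirect Effect

**Definition 1.** For a Borel region $R\subset\mathcal S$, let

$$\mathrm{NIE}=\int_R\alpha\beta,\qquad \mathrm{NIE}^\pm=\int_R(\alpha\beta)_\pm,\qquad \Psi=\int_R|\alpha\beta|.$$

Thus $\mathrm{NIE}^\pm=(\Psi\pm\mathrm{NIE})/2$. Our $\mathrm{NIE}^-$ is the absolute value of the negative part reported by Xu et al. The upper bounds below hold for every $R$, with constants independent of $R$. The minimax lower bounds and Theorem 3(b) take $R=\mathcal S$.

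## 3 Theoretical Properties

### 3.1 Notation and Assumptions

Fix $\rho\ge1$ and $B\ge2$. Constants $c,C>0$ depend only on $d,q,\rho,B$, and a subscript $a$ marks additional dependence on a probability level. We suppose throughout that $n$ is sufficiently large and that the following holds.

**Assumption 1.** The dimension satisfies $d\le4$, and:

(a) The design $(\mathbf X,\mathbf C)$ is nonrandom and has full column rank. Also $|\mathbf X|^2\le Bn$, and the residual sum of squares $S_X$ of $\mathbf X$ on $\mathbf C$ is at least $n/B$.

(b) The $\eta_i$ are identically distributed centered Gaussian processes, with $\mathbb E\eta_i(s)^2\le B^2$ and $\mathbb E\{\eta_i(s)-\eta_i(s')\}^2\le B^2|s-s'|^2$.

(c) $1/B\le\sigma_Y\le B$.

The covariance of $\eta_i$ is unknown, as are $\sigma_Y$, $\gamma$, $\xi$ and the square integrable function $\zeta$.

**Definition 2 (Parameter space).** Let $\mathcal H_\rho$ consist of the functions $g$ that are bounded by $B$, are $B$-Lipschitz, and have derivatives of order $\lceil\rho\rceil-1$ that are Hölder with exponent $\rho-\lceil\rho\rceil+1$ and constant $B$. For $\nu\in[0,1]$ put

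$$\mathcal F_\rho(\nu)=\{T_{\nu'}g:\ \nu'\ge\nu,\ g\in\mathcal H_\rho\}.$$

Let $\Theta_\rho(\nu)$ be the set of parameters that satisfy Assumption 1 and have $\alpha,\beta\in\mathcal F_\rho(\nu)$.

The thresholds of $\alpha$ and $\beta$ may differ. All these spaces lie in $\Theta_1(0)$, which only requires the coefficients to be bounded by $B$ and $B$-Lipschitz.

**Remark.** The sparse functional space of Xu et al. requires the positive and negative regions $\mathcal R_{\pm1}$ of a function $f$ to be at some distance $\delta>0$. Let

$$\chi(s)=\{1-\operatorname{dist}(s,\mathcal R_1)/\delta\}_+-\{1-\operatorname{dist}(s,\mathcal R_{-1})/\delta\}_+.$$

Then $f=T_\nu(f+\nu\chi)$. So every Lipschitz member of that space belongs to $\mathcal F_1(\nu)$ for some $\nu>0$, provided $B$ exceeds its supremum norm and Lipschitz constant.

### 3.2 Minimax Rates

Define

$$r_n(\nu)=\{n\,\nu^{d/\rho}\log(e/\nu)\}^{-1/2},\qquad \nu_n=(\log n/n)^{\rho/(2\rho+d)},$$

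with $r_n(0)=\infty$. Estimators may be randomized.

**Theorem 1 (Upper bound).** There are estimators $\widehat{\mathrm{NIE}}{}^\pm$, which do not depend on $\nu$, with the following property. For every $a\in(0,1)$, $n\ge n_a$ and $\nu\in[0,1]$,

$$\sup_{\Theta_\rho(\nu)}\mathbb P\Big[\,|\widehat{\mathrm{NIE}}{}^\pm-\mathrm{NIE}^\pm|>C_a\min\big\{r_n(\nu),\,(n\log n)^{-\rho/(2\rho+d)}\big\}\Big]\le a.$$

The NIE itself can be estimated at rate $n^{-1/2}$, uniformly over $\Theta_1(0)$.

**Theorem 2 (Lower bound).** For every $\nu\in[0,1]$, either choice of sign and every estimator $\hat N$,

$$\sup_{\Theta_\rho(\nu)}\mathbb P\big\{|\hat N-\mathrm{NIE}^\pm|\ge c\,r_n(\nu\vee\nu_n)\big\}\ge1/3.$$

This remains true when the thresholds and all nuisance parameters are known and either one of $\alpha,\beta$ is known to equal one.

**Corollary 1.** For $\nu_n\le\nu\le1$, the minimax rate for $\mathrm{NIE}^\pm$ over $\Theta_\rho(\nu)$ is exactly $r_n(\nu)$, and it is attained without knowledge of $\nu$. For $\nu=n^{-x}$ with $x\ge0$, the rate is $n^{-\kappa}$ up to logarithmic factors, where

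$$\kappa=\max\Big\{\frac12-\frac{xd}{2\rho},\ \frac{\rho}{2\rho+d}\Big\}.$$

For $\nu<\nu_n$ the two theorems differ by at most a factor $C(\log n)^{d/(2\rho+d)}$. In that range the threshold no longer affects the exponent, and we do not pursue the logarithm.

For a Lipschitz three-dimensional image, the rate moves from $n^{-1/2}$ to about $n^{-1/5}$ as the threshold shrinks. By the Remark, the estimator built for $\rho=1$ is root-$n$ consistent at every fixed Lipschitz pair in the sparse space of Xu et al., once $B$ is large enough. Sparsity alone does not give this gain: the functions used to prove Theorem 2 can be made to vanish on any fixed fraction of $\mathcal S$ less than one.

The exponent $d/\rho$ is not explained by the gap between the positive and negative regions. That gap can be of order $\nu$ for every $\rho$, and dividing $\mathcal S$ into cubes of constant sign would give the factor $\nu^{-d/2}$. The correct factor $\nu^{-d/(2\rho)}$ uses the smoothness of the latent function, although the coefficient itself has kinks.

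### 3.3 Confidence Bounds

A positive threshold is a modeling assumption that an analyst may not wish to trust. The next result shows which inferences depend on it.

**Theorem 3.** Fix $a\in(0,1/4]$ and an integer $\ell\ge1$, on which constants may also depend, and let $n\ge n_a$.

(a) There are statistics $\hat L^\pm$, depending on neither $\nu$ nor $\rho$, such that

$$\inf_{\Theta_1(0)}\mathbb P(\hat L^\pm\le\mathrm{NIE}^\pm)\ge1-a.$$

Moreover, for all $\rho\in[1,\ell]$ and $\nu\in[0,1]$,

$$\inf_{\Theta_\rho(\nu)}\mathbb P\Big[\mathrm{NIE}^\pm-\hat L^\pm\le C_a\min\big\{(n\nu^{d/\rho})^{-1/2},\,n^{-\rho/(2\rho+d)}\big\}\Big]\ge1-a.$$

(b) Suppose $\mathbb P(\hat U\ge\mathrm{NIE}^\pm)\ge1-a$ throughout $\Theta_\rho(\nu)$. Then at a parameter in $\Theta_\rho(1)$ with $\alpha\equiv0$ and $\beta\equiv1$, where $\mathrm{NIE}^\pm=0$,

$$\mathbb P\Big[\hat U\ge c\min\big\{(n\nu^{d/(2\rho)})^{-1/2},\,n^{-2\rho/(4\rho+d)}\big\}\Big]\ge1/2.$$

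So the presence of negative mediation can be certified by a procedure that is valid without any threshold, and that has root-$n$ precision when a fixed threshold is present. An upper bound with root-$n$ precision is valid only if a threshold bounded away from zero is assumed. Asymmetries of this type go back to Donoho (1988).

## 4 Construction of the Estimators

### 4.1 Reduction to White Noise

Let $\mathbb P^*$ be the law of two independent observations

$$dZ_f=f\,ds+\tau\,dW_f,\qquad f\in\{\alpha,\beta\},\qquad \tau^2=C_\tau/n.$$

**Lemma 1.** For a sufficiently large constant $C_\tau$, there is a randomized map from the data to a pair $(Z_\alpha,Z_\beta)$ such that, throughout $\Theta_1(0)$ and for every event $\mathcal A$,

$$\mathbb P\{(Z_\alpha,Z_\beta)\in\mathcal A\}\le\frac{C}{\log\{1/\mathbb P^*(\mathcal A)\}}+Ce^{-cn}.$$

The same holds if independent randomization is appended to both experiments. It therefore suffices to prove Theorems 1 and 3(a) under $\mathbb P^*$, with arbitrarily small error probabilities.

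### 4.2 Estimating an Inner Product

Take the coarsest dyadic partition of $\mathcal S$ with at least $n$ cubes, and intersect the cubes with $R$. Let $e_1,\dots,e_{m_0}$ be the $L_2$-normalized indicators of the pieces of positive volume, so that $m_0\le2^dn$. The orthogonal projection $\Pi$ onto their span is a contraction in $L_1$ and in $L_\infty$. For linear functionals $F,F'$ put

$$[F,F']=\sum_hF(e_h)F'(e_h).$$

For functions, $[f,f']=\int f\,\Pi f'$. If $f$ and $f'$ are $B$-Lipschitz, then

$$\Big|\int_Rff'-[f,f']\Big|=\Big|\int_R(f-\Pi f)(f'-\Pi f')\Big|\le Cn^{-2/d}\le Cn^{-1/2}.\tag{3}$$

Under $\mathbb P^*$, the statistic $[Z_\alpha,Z_\beta]$ has mean $[\alpha,\beta]$ and variance at most $C(\tau^2+m_0\tau^4)\le C/n$. It therefore estimates the NIE at rate $n^{-1/2}$, by the usual argument for quadratic functionals (Bickel and Ritov, 1988). It remains to estimate $\Psi$.

### 4.3 Selecting Signs

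Divide the unit cube into $J=j^d$ congruent subcubes. Write $\bar f\in\mathbb R^J$ for the subcube averages of $f$, and identify vectors in $\mathbb R^J$ with step functions.

Fix $\ell\ge1$. For $\varepsilon,t>0$, let $\mathcal G_t$ be the set of functions $T_\nu g$ on the unit cube such that $\nu\ge t$, $g$ is continuous, and $\|g-P\|_\infty\le\varepsilon t$ for some polynomial $P$ of degree at most $\ell$.

**Lemma 2 (Sign selection).** There are $\varepsilon$, $j$ and $C$, depending only on $d$ and $\ell$, with the following property. For all $t,\iota>0$ there is a measurable family $(\phi_\theta)_{\theta\in\mathbb R^J}$ of functions with values in $[-1,1]$ such that, for every bounded $f$ and every $\theta$,

$$\int(|f|-\phi_\theta f)\le C\{|\theta-\bar f|+\operatorname{dist}_\infty(f,\mathcal G_t)+\iota\}.\tag{4}$$

The idea is a dichotomy. If the latent function is moderate relative to the threshold, it cannot cross the interval $[-\nu,\nu]$ within a subcube, so the averages give the signs. Otherwise it lies on one side of that interval on a large set, where the averages reveal its polynomial part. The selector does not use the value of $\nu$.

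Now take $\ell=\lceil\rho\rceil$. For $k=1,2,4,\dots$ with $K=k^d\le n$, divide $\mathcal S$ into $K$ congruent cells, and rescale each cell to the unit cube when applying Lemma 2. By Taylor's theorem, any $g\in\mathcal H_\rho$ is within $C_Hk^{-\rho}$ of a polynomial of degree at most $\ell$ on each cell. Put $t_k=C_Hk^{-\rho}/\varepsilon$. Since $|T_{\nu'}g-T_tg|\le t$ for $\nu'\le t$, on every cell we have

$$\operatorname{dist}_\infty(f,\mathcal G_t)\le t\,1\{\nu<t\}\qquad\text{for } f\in\mathcal F_\rho(\nu),\ t\ge t_k.\tag{5}$$

### 4.4 Bias Correction and Choice of Scale

On a cell $Q$, the subcube averages of $Z_f$ form a vector $\hat\theta_Q\sim N(\bar f,\sigma_k^2I_J)$, where $\sigma_k=\tau(KJ)^{1/2}$. Substituting $\hat\theta_Q$ into (4) gives an error of order $\sigma_k$.

To gain the logarithm we use a deconvolution kernel (Stefanski and Carroll, 1990). This is a form of the trigonometric bias correction of Lepski et al. (1999), applied here to the selector in place of the absolute value. Put

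$$A_k^2=1+\tfrac18\log K,\qquad b_k=\sigma_k/A_k.$$

Fix a Schwartz probability density $p$ on $\mathbb R^J$ whose characteristic function $\hat p$ is supported in the unit ball. One can take the normalized squared modulus of a function with a smooth Fourier transform supported near zero. Let $\omega_k$ be the real function with Fourier transform $\hat p(x/A_k)e^{|x|^2/2}$.

Using the selector with $t=t_k$ and $\iota=b_k$, define

$$\hat F_f(w)=\sum_Q\int_{\mathbb R^J}\omega_k(u)\int_Qw\,\phi_{\hat\theta_Q+\sigma_ku}\,(dZ_f+\sigma_ku\,ds)\,du,\qquad \hat\Psi_k=[\hat F_\alpha,\hat F_\beta].$$

The inner integral is well defined because $Z_f$ is the sum of its subcube averages and a component independent of them.

**Lemma 3.** If $t_k\le\max(\nu,b_k)$, then throughout $\Theta_\rho(\nu)$,

$$|\mathbb E^*\hat\Psi_k-\Psi|\le C_bb_k,\qquad \operatorname{Var}^*\hat\Psi_k\le CK^{1/2}/n.$$

Following Lepski (1990), let $\hat k$ be the smallest $k$ such that $|\hat\Psi_k-\hat\Psi_{k'}|\le4C_bb_{k'}$ for all $k'\ge k$ in the grid. The estimators in Theorem 1 are

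$$\widehat{\mathrm{NIE}}{}^\pm=\tfrac12\big(\hat\Psi_{\hat k}\pm[Z_\alpha,Z_\beta]\big).$$

## 5 Conclusions

The threshold in BIMA was introduced to produce exact zeros. It also determines how well opposing mediation pathways can be quantified. The problem behaves like one with $\nu^{-d/\rho}$ unknown signs, and it is parametric when $\nu$ is fixed.

The estimators here serve to establish rates, and their constants are not tuned for applications. Our results concern the continuous model (1)–(2) and make no claim about the BIMA posterior. Whether that posterior attains $r_n(\nu)$ as the threshold shrinks is a natural next question.

## Appendix A Proofs

We use three published facts.

**(F1)** For a nonzero polynomial $P$ of degree at most $\ell$ on the unit cube, $|\{|P|\le u\|P\|_\infty\}|\le C_{d,\ell}\,u^{1/\ell}$ (Brudnyi and Ganzburg, 1973).

**(F2)** For an $N\times m$ standard Gaussian matrix with $m\le N$, each of the events $s_{\min}<\sqrt N-\sqrt m-x$ and $s_{\max}>\sqrt N+\sqrt m+x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

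**(F3)** For every even $L\ge2$ there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|x|\,d\mu_1-\int|x|\,d\mu_0\ge c/L$ (Cai and Low, 2011, Lemma 1, with Bernstein's theorem).

### A.1 Proof of Lemma 1

For a symmetric Hilbert–Schmidt operator $A\succeq-I/2$,

$$\mathrm{KL}\{N(\mu+h,\tau^2(I+A))\,\|\,N(\mu,\tau^2I)\}\le\frac{\|h\|^2}{2\tau^2}+\frac{\|A\|_{HS}^2}{2},\tag{6}$$

because $x-\log(1+x)\le x^2$ for $x\ge-1/2$. Let $\Gamma$ be the covariance operator of $\eta_i$ and put $\Sigma=I+\Gamma$. Then $\operatorname{tr}\Gamma\le B^2$.

*The observation of $\alpha$.* The least squares coefficient of $X$ in (1) is Gaussian with mean $\alpha$ and covariance $\Sigma/S_X$. Add white noise of variance $\tau^2-1/S_X$ to obtain $Z_\alpha$. By (6), its divergence from $N(\alpha,\tau^2I)$ is at most $C$.

*Regression of the outcome.* Apply to the images and outcomes $N=n-q-1$ orthonormal contrasts orthogonal to the design. This gives independent pairs $(V_l,U_l)$, independent of $Z_\alpha$, with $V_l\sim N(0,\Sigma)$ and $U_l=V_l(\beta)+\epsilon_l'$. Here $\epsilon_l'\sim N(0,\sigma_Y^2)$ is independent of $V_l$.

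Take the finest dyadic partition with $m\le N/16$ cubes. Split $L_2(\mathcal S)$ into its step functions and their orthogonal complement, indicated by subscripts 1 and 2. The Lipschitz conditions and $d\le4$ give

$$\|\beta_2\|_2^2+\operatorname{tr}\Gamma_{22}\le Cm^{-2/d}\le Cn^{-1/2},\qquad \|\Gamma_{12}\|^2\le\|\Gamma_{11}\|\,\|\Gamma_{22}\|\le Cn^{-1/2}.$$

Let $G$ be the $N\times m$ matrix with rows $V_{l,1}$, in an orthonormal basis. Gaussian conditioning gives $V_{l,2}=\Gamma_{21}\Sigma_{11}^{-1}V_{l,1}+H_l$. The $H_l$ are independent of $G$, with covariance $\Omega$ satisfying $0\preceq\Omega-I\preceq\Gamma_{22}$. Hence $U=G\beta^\circ+e$, where

$$\beta^\circ=\beta_1+\Sigma_{11}^{-1}\Gamma_{12}\beta_2,\qquad e_l=H_l(\beta_2)+\epsilon_l'\sim N(0,v),\qquad v=\sigma_Y^2+\langle\beta_2,\Omega\beta_2\rangle.$$

We have $\|\beta^\circ-\beta_1\|^2\le C/n$ and $B^{-2}\le v\le v_{\max}$ for a known constant $v_{\max}$. Conditioning again gives $H_l=\Omega\beta_2e_l/v+H_l'$. The $H_l'$ are independent of $(G,e)$, with covariance $\Omega'=\Omega-(\Omega\beta_2\otimes\Omega\beta_2)/v$.

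Let $\hat\beta_1$ and $\hat e$ be the least squares coefficient and residual of $U$ on $G$. Put

$$\hat v=\frac{|\hat e|^2}{N-m},\qquad \hat\beta_2=\frac1{N-m}\sum_l\hat e_lV_{l,2}.$$

Since $G^\top\hat e=0$ and $\hat e^\top e=|\hat e|^2$, conditionally on $(G,\hat e)$ the two estimators are independent, with

$$\hat\beta_1\sim N\{\beta^\circ,v(G^\top G)^{-1}\},\qquad \hat\beta_2\sim N\{(\hat v/v)\Omega\beta_2,\ \hat v\,\Omega'/(N-m)\}.$$

*The observation of $\beta$.* By (F2), $\Sigma_{11}\succeq I$ and a chi-square tail bound, the event

$$\mathcal B=\{G^\top G\succeq(N/4)I,\ \hat v\le2v_{\max}\}$$

has probability at least $1-Ce^{-cn}$. For large $C_\tau$, both $\hat v(G^\top G)^{-1}$ and $\hat vI/(N-m)$ are at most $\tau^2I/2$ on $\mathcal B$.

On $\mathcal B$, add independent Gaussian noise with covariance $\tau^2I-\hat v(G^\top G)^{-1}$ to $\hat\beta_1$, and with covariance $\{\tau^2-\hat v/(N-m)\}I$ to $\hat\beta_2$. Call the resulting pair $Z_\beta$, and set $Z_\beta=0$ off $\mathcal B$. On $\mathcal B$ its conditional law is $N\{\beta+h,\tau^2(I+A)\}$, where $A\succeq-I/2$ has diagonal blocks

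$$\frac{(v-\hat v)(G^\top G)^{-1}}{\tau^2}\qquad\text{and}\qquad\frac{\hat v(\Omega'-I)}{(N-m)\tau^2}.$$

The bounds above give $\|h\|^2\le C/n+C(\hat v-v)^2$ and $\|A\|_{HS}^2\le C+Cm(\hat v-v)^2$. Since $\mathbb E(\hat v-v)^2\le C/n$, (6) shows that the conditional divergence of $(Z_\alpha,Z_\beta)$ from $\mathbb P^*$, multiplied by $1_{\mathcal B}$, has bounded expectation.

Any two laws satisfy $\mathbb Q(\mathcal A)\log\{1/\mathbb P^*(\mathcal A)\}\le\mathrm{KL}(\mathbb Q\|\mathbb P^*)+\log2$. Apply this conditionally and integrate over $\mathcal B$. ∎

### A.2 Proof of Lemma 2

By scaling, take $t=1$. All polynomials below have degree at most $\ell$.

*Step 1: choice of constants.* By equivalence of norms, a polynomial $P$ oscillates by at most $C\|P\|_\infty/j$ on a subcube. Together with (F1), this gives a constant $C_*\ge1$ such that, for all large $j$:

(i) If $P\not\equiv0$, the closed subcubes containing a zero of $P$ have total volume at most $1/100$.

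(ii) If $|\bar P|\le u$ on subcubes of total volume at least $1/10$, then $\|P\|_\infty\le C_*u$.

(iii) If $\|P\|_\infty\le C_*u$, then $P$ oscillates by at most $u$ on each subcube.

Indeed, the subcubes in (i) lie in $\{|P|\le C\|P\|_\infty/j\}$. In (ii), (F1) gives $\|P\|_\infty\le C(u+\|P\|_\infty/j)$, and the last term can be absorbed. Fix such a $j$ and set $\varepsilon=1/(3C_*+2)$.

*Step 2: types of subcubes.* Let $f=T_\nu g$ and $f'=T_{\nu'}g'$ belong to $\mathcal G_1$, with approximating polynomials $P$ and $P'$. Put $\delta=\|\bar f-\bar f'\|_\infty$ and $\delta'=\delta+2\varepsilon$. The subcube averages of $T_\nu P$ and $T_{\nu'}P'$ differ by at most $\delta'$.

A subcube has type $+$, $0$ or $-$ for $f$ if, throughout it, $P\ge\nu$, $|P|\le\nu$ or $P\le-\nu$, respectively. On these subcubes $T_\nu P$ equals $P-\nu$, $0$ or $P+\nu$. By (i), the subcubes with no type have volume at most $2/100$; if $P\equiv\pm\nu$ there are none. Call $f$ *simple* if on each subcube either $f\ge0$ or $f\le0$.

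We claim the following.

> (∗) If the averages of $T_\nu P$ are at most $\delta'$ in absolute value on subcubes of one type with total volume at least $1/10$, then $f$ is simple or $\|f\|_\infty\le C\delta$.

For type $0$, (ii) gives $\|P\|_\infty\le C_*\nu$. By (iii), $g$ oscillates by at most $\nu+2\varepsilon<2\nu$ on a subcube, so $f$ is simple.

For type $\pm$, (ii) gives $\|g\mp\nu\|_\infty\le C_*\delta'+\varepsilon$. If $\delta\le\varepsilon$, this is less than $1\le\nu$, so $f$ has one sign. If $\delta>\varepsilon$, then $\|f\|_\infty\le\|g\mp\nu\|_\infty\le(3C_*+1)\delta$. This proves (∗).

*Step 3: a selector for each $f'$.* We construct $\phi$, depending only on $(\nu',g',P')$, such that

$$\int(|f|-\phi f)\le C\delta\qquad\text{for all }f\in\mathcal G_1.\tag{7}$$

Fix a type for $f'$ whose subcubes have volume at least $0.98/3$. Among these subcubes, some collection $D$ of volume at least $(0.98/3-0.02)/3>1/10$ has a single type for $f$. Note that (7) is immediate whenever $\|f\|_1\le C\delta$.

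Suppose the fixed type is $0$, and take $\phi=\operatorname{sgn}\bar f'$. Then (∗) applies on $D$, so we may assume that $f$ is simple. In that case

$$\int(|f|-\phi f)=\int(|\bar f|-\phi\bar f)\le2\delta.$$

Suppose the fixed type is $+$; type $-$ is symmetric. Take $\phi=\operatorname{sgn}(P'-\nu'+1)$. There are two cases.

If $D$ has type $+$ for $f$, then (ii) gives $\|(P-\nu)-(P'-\nu')\|_\infty\le C_*\delta'$. So $P'-\nu'+1$ differs from $g-\nu+1$ by less than $C_*\delta+1$. Where $f>0$ we have $g-\nu+1=f+1$. Where $f<0$ we have $g-\nu+1=f-2\nu+1\le f-1$. Thus $\phi=\operatorname{sgn}f$ wherever $|f|>C_*\delta$, and (7) follows.

If $D$ has type $0$ or $-$ for $f$, then $T_\nu P\le0\le T_{\nu'}P'$ on $D$. Both sets of averages are therefore at most $\delta'$ in absolute value on $D$. By (∗) we may assume that $f$ is simple, and (ii) gives $\|P'-\nu'\|_\infty\le C_*\delta'$.

- When $\delta\le\varepsilon$, we get $\phi\equiv1$ and $f'\ge0$. The left side of (7) is then $2\int(\bar f)_-\le2\delta$.
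- When $\delta>\varepsilon$, we get $\|f'\|_\infty\le C\delta$. Hence $\|f\|_1=\|\bar f\|_1\le\|f'\|_\infty+\delta\le C\delta$.

This proves (7).

*Step 4: a selector for each $\theta$.* Choose a sequence $f_i\in\mathcal G_1$ whose vectors $\bar f_i$ are dense in $\{\bar f:f\in\mathcal G_1\}$. Given $\theta$, take the first $i$ with $|\bar f_i-\theta|<\inf_h|\bar f_h-\theta|+\iota$, and let $\phi_\theta$ be the selector of $f_i$. This choice is measurable.

For $f\in\mathcal G_1$ we have $|\bar f_i-\bar f|\le2|\theta-\bar f|+\iota$, so (7) gives (4). For general $f$, compare with a nearly closest element of $\mathcal G_1$, using that $|f|-\phi_\theta f$ is 2-Lipschitz in $f$. ∎

### A.3 Proof of Lemma 3

Drop the subscript $k$ and put $\Lambda=K^{1/8}$. Note that $\sigma\le C$.

*The kernel.* We have $\int\omega=1$, and the convolution of $\omega$ with the standard normal density is $p_A(z)=A^Jp(Az)$. The Fourier transform of $\omega$ is supported in a ball of radius $A$, and its derivatives up to order $J+2$ are bounded by $CA^{J+2}e^{A^2/2}$. Therefore $(1+|u|)^{J+2}|\omega(u)|\le Ce^{A^2}$, and

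$$\int(1+|u|)\,|\omega(u)|\,du\le C\Lambda.\tag{8}$$

*Decomposition.* On a cell $Q$ write

$$dZ_f=(f+\hat\theta_Q-\bar f)\,ds+\tau\,dW_f^\perp,$$

where $W_f^\perp$ is white noise with its subcube averages removed. It is independent of all the $\hat\theta_Q$. For $y\in\mathbb R^J$, define on $Q$ the function

$$\Delta(y)=\phi_{\bar f+y}\,(f+y)-|f|.$$

By (4), (5) and the hypothesis of the lemma,

$$\|\Delta(y)\|_{L_1(Q)}\le C(|y|+b)/K,\qquad \|\Delta(y)\|_{L_\infty(Q)}\le C+|y|.\tag{9}$$

Then $\hat F_f=|f|+\Delta_f+N_f$, where on $Q$

$$\Delta_f=\int\omega(u)\,\Delta(\hat\theta_Q-\bar f+\sigma u)\,du,\qquad \Phi=\int\omega(u)\,\phi_{\hat\theta_Q+\sigma u}\,du,$$

and $N_f(w)=\tau\int w\,\Phi\,dW_f^\perp$. By (8), $|\Phi|\le C\Lambda$. Given the $\hat\theta_Q$, the variable $N_f(w)$ is thus centered, with variance at most $C\tau^2\Lambda^2\|w\|_2^2$.

*Bias.* On each cell, $\mathbb E^*\Delta_f=\int p_A(z)\,\Delta(\sigma z)\,dz$. Since $p_A\ge0$ and $\int|z|\,p_A(z)\,dz=C/A$, (9) yields

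$$\|\mathbb E^*\Delta_f\|_1\le Cb,\qquad \|\mathbb E^*\Delta_f\|_\infty\le C.$$

By independence of $Z_\alpha$ and $Z_\beta$,

$$\mathbb E^*\hat\Psi_k=\big[\,|\alpha|+\mathbb E^*\Delta_\alpha,\ |\beta|+\mathbb E^*\Delta_\beta\,\big].$$

This differs from $[|\alpha|,|\beta|]$ by at most $Cb$. Apply (3) to $|\alpha|$ and $|\beta|$, and use $n^{-1/2}\le Cb$.

*Variance.* By (8) and (9),

$$\mathbb E^*\|\Delta_f\|_{L_1(Q)}^2\le C\Lambda^2\sigma^2/K^2,\qquad \mathbb E^*\|\Delta_f\|_{L_\infty(Q)}^2\le C\Lambda^2.$$

The partition defining $\Pi$ refines the cells. So $[|\alpha|+\Delta_\alpha,|\beta|+\Delta_\beta]-[|\alpha|,|\beta|]$ is a sum of $K$ independent terms. The term for $Q$ is bounded in absolute value by

$$\|\Delta_\alpha\|_{L_1(Q)}\big(B+\|\Delta_\beta\|_{L_\infty(Q)}\big)+B\|\Delta_\beta\|_{L_1(Q)}.$$

The sum therefore has variance at most $C\Lambda^4\sigma^2/K\le C\Lambda^4/n$.

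Conditioning shows that $[N_\alpha,|\beta|+\Delta_\beta]$ and $[|\alpha|+\Delta_\alpha,N_\beta]$ have second moments at most $C\tau^2\Lambda^4$. Finally,

$$\mathbb E^*[N_\alpha,N_\beta]^2\le C\tau^2\Lambda^2\sum_h\mathbb E^*N_\beta(e_h)^2\le C\tau^4\Lambda^4m_0\le C\Lambda^4/n.$$

Since $\Lambda^4=K^{1/2}$, the lemma follows. ∎

### A.4 Proof of Theorem 1

The sequence $t_k$ decreases and $b_k$ increases. Let $k_\nu$ be the first dyadic $k$ with $t_k\le\max(\nu,b_k)$. Then Lemma 3 applies to all $k\ge k_\nu$ in the grid. We have

$$k_\nu\le C\min\{\nu^{-1/\rho},(n\log n)^{1/(2\rho+d)}\},$$

and hence

$$b_{k_\nu}\le C\min\{r_n(\nu),(n\log n)^{-\rho/(2\rho+d)}\}.$$

For $k\ge k_\nu$, Chebyshev's inequality gives

$$\mathbb P^*(|\hat\Psi_k-\Psi|>2C_bb_k)\le CK^{-1/2}\log(eK)\le Ck^{-1/4}.$$

Let $D$ be a fixed power of two and put $k_1=Dk_\nu$, which lies in the grid for large $n$. With probability at least $1-CD^{-1/4}$, every $k\ge k_1$ satisfies $|\hat\Psi_k-\Psi|\le2C_bb_k$. On this event $\hat k\le k_1$, so

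$$|\hat\Psi_{\hat k}-\Psi|\le6C_bb_{k_1}\le6C_bD^{d/2}b_{k_\nu}.$$

Combine this with the root-$n$ estimator of Section 4.2. Then take $D$ large and apply Lemma 1. ∎

### A.5 Proof of Theorem 2

Set $\eta_i=0$, $\zeta=0$, $\gamma=0$, $\xi=0$ and $\sigma_Y=1$.

*A family of thresholded functions.* Choose smooth $\psi,\chi$, compactly supported in $(0,1)^d$ and bounded by one, such that $\psi\not\equiv0$, $\int\psi=0$, and $\chi=\operatorname{sgn}\psi$ wherever $\psi\ne0$. Two separated bumps of opposite sign suffice.

Given $\bar\nu\in[\nu,c_0]$, let $k=\lfloor(c_0/\bar\nu)^{1/\rho}\rfloor$ and $K=k^d$. Let $\psi_Q,\chi_Q$ be the rescaled copies on the $K$ cells. For $|\theta_Q|\le\bar\nu$ put

$$f_\theta=\sum_Q\theta_Q\psi_Q,\qquad g_\theta=f_\theta+\nu\sum_Q\operatorname{sgn}(\theta_Q)\chi_Q.$$

Then $f_\theta=T_\nu g_\theta$. For a small constant $c_0$, $g_\theta\in\mathcal H_\rho$, because $\bar\nu k^\rho\le c_0$. Also $1=T_\nu(1+\nu)\in\mathcal F_\rho(\nu)$. If $(\alpha,\beta)$ equals $(f_\theta,1)$ or $(1,f_\theta)$, then

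$$\mathrm{NIE}^+=\mathrm{NIE}^-=\frac{\|\psi\|_1}{2K}\sum_Q|\theta_Q|.\tag{10}$$

*Reduction to normal means.* If $(\alpha,\beta)=(f_\theta,1)$, the law of the outcomes given the images does not involve $\theta$. A sufficient statistic is then $N(\theta,\sigma^2I_K)$, with $\sigma^2=K/(|\mathbf X|^2\|\psi\|_2^2)$.

If $(\alpha,\beta)=(1,f_\theta)$, the law of the images does not involve $\theta$. Since $\int\psi=0$, we have $Y=G\theta+\epsilon$, where $G_{iQ}=\int\psi_Q\,d\mathcal M_i$ are independent $N(0,\|\psi\|_2^2/K)$ variables. Put $\sigma^2=K/(9n\|\psi\|_2^2)$. For $K\le n$, (F2) gives $\sigma^2GG^\top\preceq I$ with probability at least $1-e^{-n/2}$. On that event $Y$ can be generated from an $N(\theta,\sigma^2I_K)$ vector by multiplying by $G$ and adding independent noise.

In both cases $\sigma^2\asymp K/n$.

*Small thresholds.* Take $\bar\nu=\nu\vee\nu_n$, and suppose that it is below a constant small enough to make $K$ large. Then $K\le n$. Let $\vartheta=c\,\sigma\sqrt{\log K}$, with $c\le1$. Since $\bar\nu^{2+d/\rho}\ge\log n/n$, we can choose $c$ so that $\vartheta\le\bar\nu$.

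Let $L$ be the smallest even integer exceeding $e^2\log K$. Draw the $\theta_Q/\vartheta$ independently from $\mu_0$ or from $\mu_1$ in (F3). As in Cai and Low (2011), expand the one-dimensional normal mixtures in Hermite polynomials. By the Cauchy–Schwarz inequality, their total variation distance is at most

$$\Big\{\sum_{l>L}\frac{(\vartheta/\sigma)^{2l}}{l!}\Big\}^{1/2}\le\Big\{\sum_{l>L}\Big(\frac{e\log K}{l}\Big)^l\Big\}^{1/2}\le e^{-L/2}\le K^{-3}.$$

The two marginal laws of the data are therefore within $K^{-2}+e^{-n/2}$ in total variation.

The prior means of (10) differ by some $\Delta\ge c\vartheta/L\ge c\,r_n(\bar\nu)$, while the prior standard deviations are at most $\vartheta/\sqrt K$. So under either prior, (10) is within $\Delta/4$ of its mean except with probability $C\log^2K/K$.

Comparing $\hat N$ with the midpoint of the two means gives a test between the marginal laws. It follows that

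$$\sup\mathbb P(|\hat N-\mathrm{NIE}^\pm|\ge\Delta/4)\ge\tfrac12\big(1-K^{-2}-e^{-n/2}-C\log^2K/K\big)\ge1/3.$$

*Thresholds bounded below.* In the remaining case $r_n(\bar\nu)\asymp n^{-1/2}$. Keep one coefficient equal to one, and let the other be the constant $0$ or the constant $\pm cn^{-1/2}$. Both constants belong to $\mathcal F_\rho(\nu)$. The divergence between the two laws is $O(c^2)$ by Assumption 1(a), and $\mathrm{NIE}^\pm$ changes by $cn^{-1/2}$. The two-point bound completes the proof. ∎

Corollary 1 follows by comparing Theorems 1 and 2.

### A.6 Proof of Theorem 3

*Part (a).* We use a penalized maximum, as in Laurent and Massart (2000). By adding and subtracting independent white noise, split each $Z_f$ into independent copies $Z_f'$ and $Z_f''$ with noise level $\sqrt2\,\tau$.

Consider all $k=2^i$ and $t=2^{-i'}$ with $i,i'\ge0$, $k^d\le n$ and $t\ge1/n$. On each cell apply Lemma 2, with this $t$ and $\iota=\tau$, to the subcube averages of $Z_f'$. Call the resulting function $\phi^f$, and put

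$$\tilde\Psi_{i,i'}=[\phi^\alpha Z_\alpha'',\phi^\beta Z_\beta''],\qquad \tilde L=\max_{i,i'}\big\{\tilde\Psi_{i,i'}-2c_a(1+i)(1+i')n^{-1/2}\big\},$$

$$\hat L^\pm=\tfrac12\big(\tilde L\pm[Z_\alpha,Z_\beta]-c_an^{-1/2}\big).$$

Given the first copies, $\tilde\Psi_{i,i'}$ has variance at most $C/n$, and its mean satisfies

$$[\phi^\alpha\alpha,\phi^\beta\beta]\le[|\alpha|,|\beta|]\le\Psi+Cn^{-1/2}.$$

This uses only $|\phi^f|\le1$ and (3), so it holds throughout $\Theta_1(0)$.

Take $c_a$ large. By Chebyshev's inequality and a union bound, the following holds with probability at least $1-C/c_a^2$: every $\tilde\Psi_{i,i'}$ is within $c_a(1+i)(1+i')n^{-1/2}$ of its conditional mean, and $[Z_\alpha,Z_\beta]$ is within $c_an^{-1/2}$ of the NIE. On this event $\hat L^\pm\le\mathrm{NIE}^\pm$.

For the accuracy statement, put

$$\bar\nu=\nu\vee n^{-\rho/(2\rho+d)},\qquad s_n=(n\bar\nu^{d/\rho})^{-1/2}.$$

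Choose the grid value $t\in(\bar\nu/2,\bar\nu]$ and the smallest dyadic $k$ with $t_k\le t$. Then $\sigma_k\le Cs_n$ and $t\,1\{\nu<t\}\le s_n$. By (4) and (5),

$$\mathbb E^*\big\{[|\alpha|,|\beta|]-[\phi^\alpha\alpha,\phi^\beta\beta]\big\}\le B\sum_{f\in\{\alpha,\beta\}}\mathbb E^*\int(|f|-\phi^ff)\le Cs_n.$$

The variable in braces is nonnegative, so Markov's inequality applies. The penalty at this grid point is at most $Cc_a\log^2(e/\bar\nu)\,n^{-1/2}\le Cc_as_n$. Thus $\mathrm{NIE}^\pm-\hat L^\pm\le C_as_n$, except on an event whose $\mathbb P^*$-probability can be made arbitrarily small. Lemma 1 transfers both statements to the mediation model.

*Part (b).* We use the random sign argument of Ingster and Suslina (2003). In the family of Section A.5, take $\beta\equiv1$, $\alpha=f_\theta$ and $\bar\nu=\nu\vee n^{-2\rho/(4\rho+d)}$. Suppose first that $\bar\nu\le c_0$.

Let the $\theta_Q$ be independent and uniform on $\{-\vartheta,\vartheta\}$, where

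$$\vartheta=c\,\sigma K^{-1/4}\asymp(n\bar\nu^{d/(2\rho)})^{-1/2}.$$

For small $c$ we have $\vartheta\le\bar\nu$. The chi-square divergence of the mixture from the law at $\theta=0$ is

$$\cosh(\vartheta^2/\sigma^2)^K-1\le e^{c^4/2}-1,$$

so the total variation distance is at most $1/4$ for small $c$.

By (10), $\mathrm{NIE}^\pm=\vartheta\|\psi\|_1/2$ at every point of the mixture. Coverage forces $\hat U\ge\vartheta\|\psi\|_1/2$ with probability at least $3/4$ under the mixture, and hence with probability at least $1/2$ at $\theta=0$.

If $\bar\nu>c_0$, the same argument applies with the single alternative $\alpha\equiv\pm cn^{-1/2}$. ∎
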